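# Updates versus phases in local algorithms for L$^\natural$-convex function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-phase algorithm for L$^\natural$-convex function minimization is known to make at most $2\mu$ updates, where $\mu$ is the least number of updates leading to a minimizer. We determine the exact number. For every nondecreasing $\omega\ge 0$, we then give an algorithm with at most $\mu+\omega(\mu)$ updates. For each $\mu$, its worst-case number of monotone phases is the smallest among deterministic local algorithms with this guarantee. In particular, $(1+\varepsilon)\mu$ updates and $O(1+\varepsilon^{-1}\log\mu)$ phases suffice for $0<\varepsilon<1$. For randomized local algorithms with a bounded number of phases, the best factor in the expected number of updates is $3/2$.

## 1 Introduction and Results

Iterative auctions call for minimization algorithms that take few steps and seldom reverse their direction. We study how far these two aims are compatible for L$^\natural$-convex functions. Recall [12] that $g:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is *L$^\natural$-convex* if

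$$g(p)+g(q)\ \ge\ g((p+\lambda\mathbf 1)\wedge q)+g(p\vee(q-\lambda\mathbf 1))\qquad(p,q\in\operatorname{dom}g,\ \lambda\in\mathbb Z_+).\tag{1.1}$$

Here $\operatorname{dom}g$ is the set on which $g$ is finite, $\mathbf 1$ is the all-one vector, and $\wedge,\vee$ are the componentwise minimum and maximum. Throughout, an *instance* consists of an L$^\natural$-convex function $g$ that has a minimizer and an initial vector $p^\circ\in\operatorname{dom}g$ that is not a minimizer.

Let $N=\{1,\dots,n\}$, and let $\chi_X$ be the characteristic vector of $X\subseteq N$. An *update* replaces $p$ by $p+\sigma\chi_X$ with $X\ne\emptyset$. It is an *up-update* if its direction $\sigma$ is $+1$, and a *down-update* if $\sigma=-1$. A *phase* is a maximal run of consecutive updates with the same direction. The following algorithm [14, 16] has at most two phases.

**Algorithm TwoPhase**

- Step 0: Set $p:=p^\circ$.
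- Step 1 (up phase): Take $X\subseteq N$ minimizing $g(p+\chi_X)$. If $g(p+\chi_X)<g(p)$, set $p:=p+\chi_X$ and repeat this step.
- Step 2 (down phase): Take $X\subseteq N$ minimizing $g(p-\chi_X)$. If $g(p-\chi_X)<g(p)$, set $p:=p-\chi_X$ and repeat this step. Otherwise output $p$.

Write $\|q\|_\infty^{\pm}=\max(0,\pm q(1),\dots,\pm q(n))$ and $\eta(p,q)=\|p-q\|^+_\infty+\|p-q\|^-_\infty$. We use the three distances

$$\mu=\min_{p^*\in\arg\min g}\eta(p^*,p^\circ),\qquad \mu^{\pm}=\min_{p^*\in\arg\min g}\|p^*-p^\circ\|_\infty^{\pm}.$$

They satisfy $\mu^++\mu^-\le\mu$, and no sequence of fewer than $\mu$ updates reaches a minimizer. The earlier results closest to ours are due to Murota and Shioura.

**Proposition 1.1** (i) ([14, Theorem 1.1]) *Each phase of* TwoPhase *has at most $\mu$ updates. The total is at most $2\mu$, and this value is attained.*

(ii) ([13]) *The steepest descent algorithm, which minimizes $g(p+\sigma\chi_X)$ over both $\sigma$ and $X$ in every iteration, makes exactly $\mu$ updates.*

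Steepest descent saves a factor of two, but it may change direction at every update. We first sharpen (i) to an exact count, and then determine the whole trade-off between (i) and (ii).

**Theorem 1.2** *For every instance and every choice of the sets $X$, the down phase of* TwoPhase *has exactly $\mu^-$ updates. The up phase has exactly*

$$\nu=\min\{\|q-p^\circ\|_\infty\mid q\text{ minimizes }g\text{ on }\{r\in\mathbb Z^n\mid r\ge p^\circ\}\}$$

*updates, and $\mu-\mu^-\le\nu\le\mu$. In particular, the total is at most $\mu+\mu^-$.*

Every sequence of updates from $p^\circ$ to a minimizer contains at least $\mu^-$ down-updates. Thus overshooting in the up phase never lengthens the down phase. The formula for the up phase also follows from the analysis of monotone algorithms in [13]; the new part is the down phase and the lower bound on $\nu$.

**Example 1.3** All values allowed by Theorem 1.2 for $\nu$ occur. For integers $0\le a\le k\le a+b$ with $a+b\geq1$, consider the L$^\natural$-convex function

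$$g(p)=|p(1)-a|+|p(2)+b|+2\max\{0,\,k-p(1)+p(2)\}$$

with $p^\circ=(0,0)$. Its unique minimizer is $(a,-b)$, and its unique minimizer on $\mathbb Z_+^2$ is $(k,0)$. Hence $\mu=a+b$, $\mu^-=b$ and $\nu=k$. □

To lower the factor $2$, we allow additional phases. Fix a nondecreasing function $\omega:\{1,2,\dots\}\to\mathbb R_+$, the number of extra updates that we accept. Define *checkpoints* $k_1<k_2<\cdots$ and a function $\kappa_\omega$ by

$$k_1=1,\qquad k_{i+1}=\min\{j\mid j-\omega(j)>k_i\},\qquad \kappa_\omega(M)=\min\{i\mid k_i\ge M\}.\tag{1.2}$$

If no such $j$ exists, the sequence ends with $k_{i+1}=+\infty$. The next algorithm compares the two directions only at checkpoints. It does not need to know $\mu$.

**Algorithm MultiPhase($\omega$)**

- Step 0: Set $p:=p^\circ$, $j:=1$ and $\sigma:=+1$.
- Step 1: If $j$ is a checkpoint and $\min_X g(p-\sigma\chi_X)<\min_X g(p+\sigma\chi_X)$, set $\sigma:=-\sigma$.
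- Step 2: Take $X\subseteq N$ minimizing $g(p+\sigma\chi_X)$. If $g(p+\sigma\chi_X)<g(p)$, set $p:=p+\sigma\chi_X$ and $j:=j+1$, and go to Step 1.
- Step 3: Take $X\subseteq N$ minimizing $g(p-\sigma\chi_X)$. If $g(p-\sigma\chi_X)<g(p)$, set $p:=p-\sigma\chi_X$ and repeat this step. Otherwise output $p$.

Our main result consists of the next two theorems.

**Theorem 1.4** *For every instance and every choice of the sets $X$,* MultiPhase($\omega$) *outputs a minimizer after at most $\mu+\omega(\mu)$ updates, which form at most $\kappa_\omega(\mu)$ phases.*

Some special cases are listed below. The second column follows from (1.2) by induction.

| $\omega(j)$ | checkpoints | updates, at most | phases, at most |
|---|---|---|---|
| $j-1$ | $k_2=+\infty$ | $2\mu-1$ | $2$ |
| $\varepsilon j$, $0<\varepsilon<1$ | $k_i\ge(1-\varepsilon)^{1-i}$ | $(1+\varepsilon)\mu$ | $1+\lceil\ln\mu/\ln\frac1{1-\varepsilon}\rceil$ |
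| $2\sqrt j$ | $k_i\ge i^2$ | $\mu+2\sqrt\mu$ | $\lceil\sqrt\mu\,\rceil$ |
| $0$ | $k_i=i$ | $\mu$ | $\mu$ |

The algorithm performs one minimization over $X$ per update, one more per checkpoint, and two that yield no update. For $\omega(j)=2\sqrt j$ this makes at most $\mu+3\sqrt\mu+3$ minimizations, against $2\mu+2$ for TwoPhase in the worst case.

A *deterministic local algorithm* is a rule that, on every instance, produces by successive updates a sequence $p_0=p^\circ,p_1,p_2,\dots$ ending at a minimizer. Its decision to stop at $p_{j-1}$, or its choice of $p_j$, depends only on $p^\circ$ and the values

$$g(p_h\pm\chi_X)\qquad(0\le h<j,\ X\subseteq N).\tag{1.3}$$

Computation is unrestricted, and the updates need not decrease $g$. All the algorithms above are local once a tie-breaking order on the sets $X$ is fixed. In this class, the bound $\kappa_\omega(\mu)$ cannot be lowered for any $\omega$ or any value of $\mu$.

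**Theorem 1.5** *Suppose that a deterministic local algorithm makes at most $\mu+\omega(\mu)$ updates on every instance with $n=2$. Then for every integer $M\ge1$ there is an integer-valued instance with $n=2$ and $\mu=M$ on which it has at least $\kappa_\omega(M)$ phases.*

For $\omega(j)=\varepsilon j+c$ with constants $0\le\varepsilon<1$ and $c\ge0$, the checkpoints grow at most geometrically. So a deterministic local algorithm with a factor below $2$ needs $\Omega(\log\mu)$ phases. Randomization moves this threshold to $3/2$. By a *randomized local algorithm* we mean a probability distribution over deterministic ones.

**Theorem 1.6** (i) *If a fair coin decides which phase of* TwoPhase *is run first, then the expected number of updates is at most $\mu+(\mu^++\mu^-)/2\le 3\mu/2$.*

(ii) *Let $0<\varepsilon<1/2$ and $c\ge0$, and let $\tau_\varepsilon$ be the positive root of $\ln\cosh(\tau/2)=\varepsilon\tau$. Suppose that a randomized local algorithm makes at most $(1+\varepsilon)\mu+c$ updates in expectation on every instance with $n=2$. Then for every integer $M\ge1$ there is an instance with $n=2$ and $\mu=M$ on which its expected number of phases is at least $(\ln M)/\tau_\varepsilon-c'$. Here $c'$ depends only on $\varepsilon$ and $c$.*

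Since $\tau_\varepsilon\sim8\varepsilon$ as $\varepsilon\to0$, the order $\varepsilon^{-1}\log\mu$ remains optimal under randomization for small fixed $\varepsilon$ and $\mu\to\infty$.

## 2 Motivation from Auction Theory

Consider a market with one unit of each item in $N$ and with $m$ bidders. Bidder $i$ has a monotone valuation $f_i:2^N\to\mathbb Z$ satisfying the gross-substitutes condition of Kelso–Crawford [9]. Ausubel [2] showed that the integral Walrasian equilibrium prices are the minimizers of the Lyapunov function

$$L(p)=\sum_{i=1}^m\max_{X\subseteq N}\{f_i(X)-p(X)\}+p(N)\qquad(p\in\mathbb Z_+^n),$$

where $p(X)=\sum_{j\in X}p(j)$. Murota–Shioura–Yang [16] showed that $L$, extended by $+\infty$, is L$^\natural$-convex. An update is then a round of price adjustment, and a phase is a period in which prices move one way.

Ascending auctions [2, 4, 7] and descending auctions [11] have one phase, but they must start on the correct side of an equilibrium. Andersson–Erlanson [1] used two phases to allow arbitrary initial prices for unit-demand bidders. The extension to gross substitutes is in [16], together with a greedy auction that chooses the better direction in each round. Eickhoff et al. [5] speed up the computation within a round. Our concern is the number of rounds and reversals.

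Let $p^*_{\min}$ be the minimal equilibrium price vector. As observed in [14], the two-phase auction for $p^*_{\min}$, called TwoPhaseMinMin, coincides with TwoPhase applied to $L_\delta(p)=L(p)+\delta p(N)$ for small $\delta>0$. The function $L_\delta$ is L$^\natural$-convex, and $p^*_{\min}$ is its only minimizer.

**Corollary 2.1** *In the market above, let $p^\circ\in\mathbb Z_+^n$ and $d=\eta(p^*_{\min},p^\circ)\ge1$.*

(i) *The descending phase of* TwoPhaseMinMin *has exactly $\|p^*_{\min}-p^\circ\|^-_\infty$ price updates.*

(ii) MultiPhase($\omega$) *applied to $L_\delta$ finds $p^*_{\min}$ with at most $d+\omega(d)$ price updates and at most $\kappa_\omega(d)$ phases.*

These statements are Theorems 1.2 and 1.4 for $L_\delta$. Our lower bounds concern general L$^\natural$-convex functions and are not claimed for this market; see Section 4.

## 3 Proofs

We translate the variable so that $p^\circ=\mathbf 0$. Replacing $g(p)$ by $g(-p)$ exchanges up with down and $\mu^+$ with $\mu^-$, so each statement below has a mirror image, which we use freely.

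### 3.1 Exact counts and proof of Theorem 1.2

Following [14], we work with the primal algorithm of Kolmogorov–Shioura [10], in which the order of directions is arbitrary.

**Algorithm GreedyUpDown**

- Step 0: Set $p:=p^\circ$, and declare both directions open.
- Step 1: Select an open direction $\sigma$ and take $X\subseteq N$ minimizing $g(p+\sigma\chi_X)$. If $g(p+\sigma\chi_X)<g(p)$, set $p:=p+\sigma\chi_X$. Otherwise close $\sigma$.
- Step 2: If a direction is open, go to Step 1. Otherwise output $p$.

Both TwoPhase and MultiPhase are special cases. By [14, Theorem 3.1], there are at most $\mu$ updates in each direction. We show the following exact version.

**Theorem 3.1** *Every run of* GreedyUpDown *ends at a minimizer after at least $\mu$ updates. Suppose that the first $\mu$ updates comprise $s^*$ up-updates and $t^*$ down-updates. Then the whole run has exactly $\max(s^*,\mu^+)$ up-updates and exactly $\max(t^*,\mu^-)$ down-updates.*

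We use (1.1) in the following form. Let $p,q\in\operatorname{dom}g$, and let $u,v$ be the two vectors $(p+\lambda\mathbf 1)\wedge q$ and $p\vee(q-\lambda\mathbf 1)$, in either order. Let $p',q'$ be $p,q$, in either order. Then

$$g(u)\ge g(p')\ \Rightarrow\ g(v)\le g(q'),\qquad\quad g(u)>g(p')\ \Rightarrow\ g(v)<g(q').\tag{3.1}$$

For $s,t\in\mathbb Z_+$, put

$$B(s,t)=\{q\in\mathbb Z^n\mid -t\mathbf 1\le q\le s\mathbf 1\},\qquad F(s,t)=\min\{g(q)\mid q\in B(s,t)\}.$$

A run is in *state* $(s,t)$ when it has made $s$ up-updates and $t$ down-updates. The first lemma shows that the current vector is then optimal on $B(s,t)$, whatever the order of the updates was. Distance-based arguments with a single radius are familiar for steepest descent; compare Hirai [8] and, for M-convex functions, Shioura [18]. Here the two radii vary independently.

**Lemma 3.2** *If $p$ minimizes $g$ on $B(s,t)$ and $X$ minimizes $g(p+\chi_X)$, then $p+\chi_X$ minimizes $g$ on $B(s+1,t)$.*

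*Proof* Let $q$ minimize $g$ on $B(s+1,t)$, and put $r=p\vee q\in B(s+1,t)$. Since $p\wedge q\in B(s,t)$, we have $g(p\wedge q)\ge g(p)$, and (3.1) with $\lambda=0$ gives $g(r)\le g(q)$. Similarly $p\vee(r-\mathbf 1)\in B(s,t)$, and (3.1) with $\lambda=1$ gives $g((p+\mathbf 1)\wedge r)\le g(r)$. The vector $(p+\mathbf 1)\wedge r$ has the form $p+\chi_Y$. Hence $g(p+\chi_X)\le g(q)$. □

By induction, the current vector $p$ in state $(s,t)$ satisfies

$$g(p)=F(s,t),\quad \min_Xg(p+\chi_X)=F(s+1,t),\quad \min_Xg(p-\chi_X)=F(s,t+1).\tag{3.2}$$

**Lemma 3.3** *Once the up direction is closed, the current vector in state $(s,t)$ minimizes $g$ on $\{q\mid q\ge-t\mathbf 1\}$. Once both directions are closed, it minimizes $g$.*

*Proof* When the up direction is closed, $X=\emptyset$ minimizes $g(p+\chi_X)$. Repeated use of Lemma 3.2 shows that $p$ minimizes $g$ on $B(s',t)$ for all $s'\ge s$. By the mirror image of that lemma, each later down-update preserves this property, with $t$ increased by one. When the down direction is closed as well, the same repetition shows that $p$ minimizes $g$ on $B(s',t')$ for all $s'\ge s$ and $t'\ge t$. The opposite order of closing is symmetric. □

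**Lemma 3.4** *Let $s,t\in\mathbb Z_+$.*

(i) *$F(s,t)=\min g$ if and only if $s\ge\mu^+$, $t\ge\mu^-$ and $s+t\ge\mu$.*

(ii) *If $s\ge\mu^+$ and $s+t\ge\mu$, then $F(s+1,t)=F(s,t)$.*

(iii) *If $s\ge\mu-\mu^-$ and $F(s,t)>\min g$, then $F(s,t+1)<F(s+1,t)$.*

*Proof* (i) Necessity follows from the definitions. For sufficiency, take a minimizer $q\in B(s_0,t_0)$ with $s_0+t_0=\mu$. If $s_0\le s$ and $t_0\le t$, we are done. By symmetry, assume $\lambda=t_0-t>0$. As $t\ge\mu^-$, there is a minimizer $r\ge-t\mathbf 1$. By (3.1), $(q+\lambda\mathbf 1)\wedge r$ is a minimizer. Its components lie between $-t$ and $s_0+\lambda=\mu-t\le s$.

For the other two parts, fix a minimizer $p^*\in B(\mu-\mu^-,\mu^-)$, which exists by (i). Let $q$ minimize $g$ on $B(s+1,t)$.

(ii) If $t\ge\mu^-$, apply (i). Otherwise put $\lambda=\mu^--t$. Since $g(p^*\vee(q-\lambda\mathbf 1))\ge g(p^*)$, we get $g((p^*+\lambda\mathbf 1)\wedge q)\le g(q)$. The components of $(p^*+\lambda\mathbf 1)\wedge q$ lie between $-t$ and $\mu-t\le s$. Hence $F(s,t)\le F(s+1,t)$, and the reverse inequality is trivial.

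(iii) By (i), the hypotheses force $t<\mu^-$. Thus $(p^*+\mathbf 1)\wedge q\ge-(\mu^--1)\mathbf 1$, and this vector is not a minimizer, by the definition of $\mu^-$. The strict part of (3.1) gives $g(p^*\vee(q-\mathbf 1))<g(q)$. Finally, $p^*\vee(q-\mathbf 1)\in B(s,t+1)$. □

*Proof of Theorem 3.1* By (3.2) and Lemma 3.4 (ii), after the first $\mu$ updates an up-update is possible only while $s<\mu^+$. Likewise, a down-update is possible only while $t<\mu^-$. So the run is finite, and it ends at a minimizer by Lemma 3.3. By Lemma 3.4 (i), its final state satisfies $s\ge\mu^+$, $t\ge\mu^-$ and $s+t\ge\mu$. These facts give the stated counts. □

*Proof of Theorem 1.2* Let the up phase end at $p$ after $U$ updates. Theorem 3.1 gives $U\le\mu$. By Lemma 3.3, $p$ minimizes $g$ on $\mathbb Z_+^n$. Since $F(0,0)>F(1,0)>\dots>F(U,0)=g(p)$, we have $U=\nu$.

Take a minimizer $p^*\ge-\mu^-\mathbf 1$. The vector $(p^*+\mu^-\mathbf 1)\wedge p$ is nonnegative, so its value is at least $g(p)$. By (3.1), $r=p^*\vee(p-\mu^-\mathbf 1)$ is a minimizer. The vector $r\vee p$ is nonnegative too, so $r\wedge p$ is a minimizer by the same argument.

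Since $r\wedge p\in B(U,\mu^-)$, we obtain $U+\mu^-\ge\mu$. Thus $t^*=\mu-U\le\mu^-$, and Theorem 3.1 shows that there are exactly $\mu^-$ down-updates. □

Theorem 1.6 (i) follows by averaging the bound $\mu+\mu^-$ and its mirror image $\mu+\mu^+$.

### 3.2 Proof of Theorem 1.4

The output is a minimizer by Theorem 3.1. Number the updates $1,2,\dots$, and call an update *steepest* if no update in the opposite direction would give a smaller value. An update made in Step 2 at a checkpoint is steepest because of Step 1. Every update made in Step 3 is steepest by Lemma 3.3. From (3.2) and Lemma 3.4 (iii) we obtain:

$$\text{a steepest up-update leads to a state }(s,t)\text{ with }s\le\mu-\mu^-.\tag{3.3}$$

*Number of updates.* If $s^*\ge\mu^+$ and $t^*\ge\mu^-$, the total is $\mu$ by Theorem 3.1. By symmetry, assume $e=\mu^--t^*>0$. Then $s^*=\mu-\mu^-+e>\mu^+$, so the total is $\mu+e$.

Consider the last $e$ up-updates among the first $\mu$ updates. By (3.3), none of them is steepest. Let $j\le\mu$ be the number of the last one, and choose $i$ with $k_i\le j<k_{i+1}$. Update $j$ is made in Step 2, so updates $k_i,\dots,j$ are all up-updates made in Step 2. The first of them is steepest, whence $e\le j-k_i$. Since $j<k_{i+1}$, (1.2) gives

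$$e\le j-k_i\le\omega(j)\le\omega(\mu).$$

*Number of phases.* Call an update a *reversal* if its direction differs from that of the preceding update.

**Claim:** No reversal comes after a steepest update with number $j\ge\mu$.

[Proof of Claim] By symmetry, let it be an up-update leading to state $(s,t)$. By (3.3), $t=j-s\ge\mu^-$, and also $s+t\ge\mu$. These two inequalities persist, so the mirror image of Lemma 3.4 (ii) excludes any later down-update. [End of Proof of Claim]

If $\mu=1$, the claim applies to the first update, and there is $\kappa_\omega(1)=1$ phase.

Let $\mu\ge2$ and $\kappa=\kappa_\omega(\mu)\geq 2$. Reversals in Step 2 occur only at checkpoints. Those with number less than $\mu$ are therefore among $k_2,\dots,k_{\kappa-1}$. Any other reversal is either made in Step 3 or is steepest with number at least $\mu$. In both cases it is the last reversal. So there are at most $\kappa-1$ reversals and at most $\kappa$ phases. □

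### 3.3 Proof of Theorem 1.5

We construct functions with a valley along a prescribed lattice path. The path is chosen in response to the algorithm, in the manner of a resisting oracle [17].

For $p\in\mathbb R^2$, put $\ell(p)=p(1)-p(2)$ and $y(p)=p(1)+p(2)$. Let $k\ge1$, and let $W,C:\{0,\dots,k\}\to\mathbb Z$ satisfy the following conditions:

- $W(0)=0$, and $w_m:=W(m)-W(m-1)\in\{+1,-1\}$ for $1\le m\le k$;
- $C$ is strictly decreasing, and $C(m-1)-2C(m)+C(m+1)\ge2$ for $0<m<k$.

The *valley function* with data $(k,W,C)$ is defined on $\mathbb Z^2$ by

$$g(p)=\begin{cases}C(\ell(p))+|y(p)-W(\ell(p))|&(0\le\ell(p)\le k),\\+\infty&(\text{otherwise}).\end{cases}\tag{3.4}$$

For a sequence of updates from $\mathbf 0$, let $\sigma_j$ be the direction of update $j$ and $(s_j,t_j)$ the state after it. Put $z_j=s_j-t_j$, with $s_0=t_0=z_0=0$.

**Lemma 3.5** *The function* (3.4) *is L$^\natural$-convex. Its unique minimizer is $(a,-b)$, where $a=(k+W(k))/2$ and $b=(k-W(k))/2$; thus $\mu=k$. A sequence of updates from $\mathbf 0$ to this minimizer has length at least $k$, and in fact at least*

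$$k+\tfrac12|z_k-W(k)|.\tag{3.5}$$

*Proof* By [12, Theorem 7.7], L$^\natural$-convexity is equivalent to discrete midpoint convexity:

$$g(p)+g(q)\ge g(\lfloor x\rfloor)+g(\lceil x\rceil)\qquad(p,q\in\operatorname{dom}g,\ x=(p+q)/2).$$

Interpolate $C$ and $W$ linearly between integers. The second differences of $W$ belong to $\{0,\pm2\}$, so $C+W$ and $C-W$ are convex. Hence

$$\bar g=\max\{(C+W)(\ell)-y,\ (C-W)(\ell)+y\}$$

is a convex extension of $g$ to the real strip $0\le\ell\le k$.

The vectors $\lfloor x\rfloor$ and $\lceil x\rceil$ differ by a 0-1 vector. Their $\ell$-values are integers that differ by at most one and have mean $\ell(x)\in[0,k]$. So both vectors lie in the strip, and $C(\ell)$ and $y-W(\ell)$ are affine on the segment joining them.

At the two ends of this segment, $y-W(\ell)$ takes even values that differ by at most two. It therefore cannot take both signs on the segment, and $\bar g$ is affine there. As $x$ is the midpoint of the segment,

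$$g(p)+g(q)\ge2\bar g(x)=g(\lfloor x\rfloor)+g(\lceil x\rceil).$$

The minimum $C(k)$ is attained exactly where $\ell=k$ and $y=W(k)$, that is, at $(a,-b)$. Reaching this vector takes at least $a$ up-updates and $b$ down-updates, and $a+b=k$. The length is thus at least $\max(s_k,a)+\max(t_k,b)=k+|s_k-a|$, which is (3.5). □

An update changes $\ell$ by at most one. In view of (1.3), it follows that

$$\text{the first }j\text{ updates of a local algorithm depend only on the values of }g\text{ where }\ell\le j.\tag{3.6}$$

Now fix an algorithm as in Theorem 1.5. For $M=1$, any valley function with $k=1$ will do. Let $M\ge2$ and $C(m)=2(M-m)^2$, whose second differences equal $4$. We define $W$ by

$$w_1=+1,\qquad w_2=-1,\qquad w_{j+2}=\sigma_j\quad(1\le j\le M-2),$$

where $\sigma_j$ is the direction of update $j$ on the valley function $g$ with data $(M,W,C)$. This is a valid recursion. Indeed, for every choice of $W$ the algorithm makes at least $M$ updates, and by (3.6) $\sigma_j$ depends only on $w_1,\dots,w_j$. We have

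$$W(m)=z_{m-2}\qquad(2\le m\le M).\tag{3.7}$$

**Claim:** If updates $i<j\le M$ of the run on $g$ lie in the same phase, then $j-i\le\omega(j)$.

[Proof of Claim] Let $\sigma$ be the direction of this phase, and put $D(m)=\max(0,m-i-1)$. By (3.7),

$$W(m)=z_{i-1}+\sigma D(m)\qquad(i+1\le m\le j).\tag{3.8}$$

We bend the valley the other way. On $\{0,\dots,j\}$, define

$$W'=W-2\sigma D,\qquad C'=C-2D.$$

The increments of $W'$ are $\pm1$, and $C'$ is strictly decreasing with second differences at least $2$. Let $g'$ be the valley function with data $(j,W',C')$.

We show that $g'(q)=g(q)$ for every vector $q=p_h\pm\chi_X$ with $h<j$ in the run on $g$. Put $m=\ell(q)$, so that $m\le j$. The case $m\le i+1$ is clear. Let $m>i+1$, and write $(s,t)=(s_{i-1},t_{i-1})$, so that $s+t=i-1$.

- If $\sigma=+1$, the first $h$ updates include at most $t$ down-updates, so $q(2)\ge-t-1$. By (3.8), $y(q)=m+2q(2)\ge m-2t-2=W(m)$.
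- If $\sigma=-1$, then similarly $q(1)\le s+1$, and $y(q)=2q(1)-m\le2s+2-m=W(m)$.

In both cases $|y(q)-W'(m)|=|y(q)-W(m)|+2D(m)$, and hence $g'(q)=g(q)$.

By locality, the algorithm makes the same first $j$ updates on $g'$ as on $g$. We have

$$z_j=z_{i-1}+\sigma(j-i+1),\qquad W'(j)=z_{i-1}-\sigma(j-i-1).$$

By (3.5), the run on $g'$ has at least $j+(j-i)$ updates. Since $\mu=j$ for $g'$, it has at most $j+\omega(j)$ updates. [End of Proof of Claim]

Let $\kappa=\kappa_\omega(M)$. Since $k_{h+1}-k_h>\omega(k_{h+1})$ whenever $k_{h+1}$ is finite, the claim shows that updates $k_1,\dots,k_{\kappa-1}$ lie in distinct phases. All these numbers are at most $M-1$.

By (3.7) and Lemma 3.5, the minimizer of $g$ is $(s_{M-2}+1,\,-t_{M-2}-1)$. So both directions occur among the updates numbered $M-1$ or higher, and a further phase begins after update $M-1$. The run on $g$ therefore has at least $\kappa$ phases. □

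### 3.4 Proof of Theorem 1.6 (ii)

Here a fixed valley suffices, because the algorithm cannot see where it ends. Let $C(m)=2(M-m)^2$, and let $W(m)$ be $0$ for even $m$ and $1$ for odd $m$. For $1\le k\le M$, let $g_k$ be the valley function with data $(k,W,C)$.

Let $z_j$ refer to the run on $g_M$, and let $P$ be the number of phases of that run. For each outcome of the random choice, (3.6) shows that the first $k$ updates on $g_k$ and on $g_M$ agree. Applying (3.5) and the assumed guarantee to $g_k$, we get

$$\mathbb E|z_k|\le2\varepsilon k+2c+1\qquad(1\le k\le M).$$

Let $z(x)$ be the linear interpolation of $z_k$. By convexity of the absolute value, the same bound holds for real $x\in[1,M]$. Hence

$$\mathbb E\int_1^M\frac{|z(x)|}{x^2}\,dx\le2\varepsilon\ln M+2c+1.\tag{3.9}$$

The interval $[1,M]$ splits into at most $P$ intervals $[u,v]$, on each of which $|z(x)|=|x-x_0|$ for some real $x_0$. Put $\varphi(\tau)=\ln\cosh(\tau/2)$ and $h=2uv/(u+v)$. The function $x^{-2}$ has equal integrals over $[u,h]$ and $[h,v]$, so

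$$\int_u^v\frac{|x-x_0|}{x^2}\,dx\ \ge\ \int_h^v\frac{x-x_0}{x^2}\,dx-\int_u^h\frac{x-x_0}{x^2}\,dx=\ln\frac{uv}{h^2}=2\varphi\Big(\ln\frac vu\Big).$$

The function $\varphi$ is strictly convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(\tau)/\tau\to1/2$ as $\tau\to\infty$. Thus $\tau_\varepsilon$ exists and is unique, and $\theta=\varphi'(\tau_\varepsilon)$ exceeds $\varepsilon$. The tangent at $\tau_\varepsilon$ gives $\varphi(\tau)\ge\theta\tau-(\theta-\varepsilon)\tau_\varepsilon$. Summing over the intervals yields

$$\int_1^M\frac{|z(x)|}{x^2}\,dx\ge2\theta\ln M-2(\theta-\varepsilon)\tau_\varepsilon P.$$

Together with (3.9), this gives

$$\mathbb E P\ge\frac{\ln M}{\tau_\varepsilon}-\frac{2c+1}{2(\theta-\varepsilon)\tau_\varepsilon}.\qquad\square$$

## 4 Concluding Remarks

Sections 3.1 and 3.2 use L$^\natural$-convexity only through (3.1). These implications are immediate from the definition of semi-strictly quasi L$^\natural$-convex functions in [15], where Proposition 1.1 (ii) is extended to that class. Hence Theorems 1.2, 1.4, 1.6 (i) and 3.1 hold for those functions as well.

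The functions in our lower bounds have slopes that grow with $M$. For integer-valued functions some such growth is necessary, as the next proposition shows. Define the *gain* of a direction $\sigma$ at $p$ as $g(p)-\min_Xg(p+\sigma\chi_X)$. The proof uses a monotonicity of gains akin to that studied by Fujishige–Murota–Shioura [6].

**Proposition 4.1** *Let $g$ be an integer-valued L$^\natural$-convex function, and let $\gamma$ be the smaller of the two gains at $p^\circ$. Then* MultiPhase($\omega$) *has at most $\gamma+1$ phases, for every $\omega$.*

*Proof* Applying (1.1) with $\lambda=0$ to minimizers on $B(s,t)$ and $B(s+1,t+1)$ gives

$$F(s,t)+F(s+1,t+1)\ge F(s,t+1)+F(s+1,t).$$

By (3.2), an update in one direction therefore does not increase the gain of the other direction.

Let $\gamma_h$ be the gain, at the start of phase $h$, of the direction opposite to that phase. Then $\gamma_1=\gamma$. At the start of phase $h+1$, the new direction has gain at most $\gamma_h$. This gain strictly exceeds $\gamma_{h+1}$, either by the test in Step 1 or because $\gamma_{h+1}=0$ on entering Step 3. So the $\gamma_h$ form a strictly decreasing sequence of nonnegative integers. □

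In the market of Section 2 we have $L(p)-L(p-\chi_X)\le|X|\le n$. Consequently, MultiPhase($0$) applied to $L$ reaches an equilibrium price vector, not necessarily the minimal one, with exactly $\mu$ updates and at most $n+1$ phases.
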